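\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{algorithm}[theorem]{Algorithm}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\id}{Id}

\title{An elementary problem on which ADMM never converges in norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.} In Hilbert spaces the classical and the inertial ADMM converge weakly. We show that norm convergence fails for the problem of finding a nonnegative, nondecreasing $u\in H^1(0,1)$ with $u(0)+u(1)=0$, and that it fails from \emph{every} starting point other than the solution. This holds for all penalty parameters and all admissible inertial parameters, provided that one relaxation parameter is at least $1$. Without this proviso it holds for a residual set of starting points. The primal iterates and the multipliers concentrate on an interval of length $1/k$, and their ergodic means do not converge in norm either. The result covers an open class of systems of linear integral inequalities. We also determine, in a one-parameter family of boundary conditions, exactly when the failure occurs, and we extend it to the product space schemes for finite sums of convex functions.

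\section{Introduction}

Let $\cH,\cG$ be real Hilbert spaces, $f,g$ proper, convex and lower semicontinuous functions on them, and $L:\cH\to\cG$ a linear continuous operator. For the problem
\begin{equation}\label{prim}
\inf_{x\in\cH}\{f(x)+g(Lx)\},
\end{equation}
the \emph{alternating direction method of multipliers} (ADMM) with penalty $\gamma>0$ computes
\begin{equation}\label{admm}
\begin{aligned}
x^{k+1}&=\argmin_{x}\Big\{f(x)+\ip{y^k}{Lx}+\tfrac\gamma2\|Lx-z^k\|^2\Big\},\\
z^{k+1}&=\argmin_{z}\Big\{g(z)-\ip{y^k}{z}+\tfrac\gamma2\|Lx^{k+1}-z\|^2\Big\},\\
y^{k+1}&=y^k+\gamma(Lx^{k+1}-z^{k+1}).
\end{aligned}
\end{equation}
Bo\c t and Csetnek \cite{bc} added inertial and relaxation terms to this scheme and proved weak convergence of all its sequences. They obtained norm convergence only for the multipliers, under a uniform convexity assumption. The method was invented for variational problems in Sobolev spaces \cite{gm,glm}, so one would like to know whether on such problems the error tends to zero in norm.

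For arbitrary convex data it need not. G\"uler \cite{guler} showed this for the proximal point algorithm and Hundal \cite{hundal} for alternating projections. From Hundal's cone, B\`ui and Combettes \cite{buic} built a counterexample for the Douglas--Rachford method, which underlies ADMM. Recently B\`ui, Luo and Wang \cite{blw} used the same cone to treat the Douglas--Rachford method for a subspace and a cone. See also \cite{patrinos}, which we know only through \cite{bt2}, and see \cite{bt1,bt2} for ergodic means.

Constructions of this type design a function or a set around one prescribed orbit. They do not tell what happens for the constraints met in applications, whose model is a pointwise inequality in $L^2$. For that case, sufficient conditions for the norm convergence of projection and reflection methods were given in \cite{bb,bst}.

We show that ADMM fails to converge in norm already for the problem
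\begin{equation}\label{ode}
\text{find }u\in H^1(0,1)\text{ such that}\quad u\ge0,\quad u'\ge0,\quad u(0)+u(1)=0,
\end{equation}
split in the usual way by $Lu=(u',u)$. An iteration consists of a linear boundary value problem and a pointwise truncation. The solution and the multiplier are unique and equal to zero. Yet, \emph{whatever the starting point and the penalty, either the first iteration of \eqref{admm} gives $z^1=y^1=0$, or the primal iterates and the multipliers both stay eventually bounded away from zero.} We know of no earlier example in which every nontrivial orbit of the method fails to converge in norm. Inertia, over-relaxation and averaging do not remove the failure, and it is stable under perturbations of the kernel that defines the constraints.

The idea is as follows. In finite dimensions a homogeneous system of linear inequalities has a nonzero primal or dual solution, and pairing the iterates with it can keep them away from the origin. This argument is used in \cite{scs}. For \eqref{ode} the nonzero ``solution'' is a step function with a jump at $0$, which does not belong to $H^1$. We pair the iterates instead with the derivatives of the functions
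\[
u_t(s)=-t^{-1/2}\cos\big(\min\{2\sqrt{ts},\pi\}\big),
\]
where $t$ grows with the iteration counter. These derivatives have constant $L^2$-norm, converge weakly to zero, and solve a continuous-time model of the algorithm exactly.

Section \ref{prel} recalls the inertial ADMM. Section \ref{main} contains the main theorem and a complementary result on norm convergence. Section \ref{sum} deals with finite sums of convex functions.

\section{Preliminaries}\label{prel}

We write $\rightharpoonup$ for weak convergence, $\delta_C$ for the indicator function of a set $C$, and $N_C$ for its normal cone operator. A set is \emph{residual} if it contains a dense $G_\delta$ set. Let $E=L^2(0,1)$. In $E$ and $E^2$, inequalities and the positive and negative parts $w_\pm\ge 0$ are understood componentwise and almost everywhere. The $L^2$, $L^1$ and $L^\infty$ norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$. The letters $c,C$ denote positive constants that may change from line to line.

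As in \cite{bc}, we assume that $\|Lx\|\ge c\|x\|$ for all $x\in\cH$. The sequences $(\alpha_k)_{k\ge1}$, $(\lambda_k)_{k\ge1}$ are called \emph{admissible} if they satisfy the conditions of that paper: $(\alpha_k)$ is nondecreasing, $0\le\alpha_k\le\alpha<1$, and there are $\lambda,\sigma,\delta>0$ such that, with $\omega=\alpha(1+\alpha)+\alpha\delta+\sigma$,
\begin{equation}\label{adm}
\delta>\alpha\omega\qquad\text{and}\qquad\lambda\le\lambda_k\le\bar\lambda:=\frac{2(\delta-\alpha\omega)}{\delta(1+\omega)}\quad\forall k\ge1 .
\end{equation}
In particular $\lambda_k<2$.

\begin{algorithm}\label{alg}
Choose $w^0=w^1\in\cG$, $\gamma>0$ and admissible parameters. For $k\ge1$ set
\begin{align*}
\hat w^k&=w^k+\alpha_k(w^k-w^{k-1}),\\
z^k&=\prox_{g/\gamma}(\hat w^k/\gamma),\qquad y^k=\hat w^k-\gamma z^k,\\
x^{k+1}&=\argmin_{x\in\cH}\Big\{f(x)+\ip{y^k}{Lx}+\tfrac\gamma2\|Lx-z^k\|^2\Big\},\\
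w^{k+1}&=\hat w^k+\lambda_k\gamma(Lx^{k+1}-z^k).
\end{align*}
\end{algorithm}

\begin{remark}
By the proof of \cite[Theorem 9]{bc}, this is \cite[Algorithm 5]{bc} with the initialization $\lambda_1=\alpha_1=0$ and the counter shifted by one. Our $z^k$ is the sum $z^k+\bar z^k$ of that paper. For $\alpha_k\equiv0$, $\lambda_k\equiv1$ and $w^1=y^0+\gamma Lx^1$ we recover \eqref{admm}.
\end{remark}

With $r^k=\gamma(z^k-Lx^{k+1})$ and $v^k=y^k-r^k$ we have
\begin{equation}\label{rel}
w^{k+1}=\hat w^k-\lambda_kr^k,\qquad y^k\in\partial g(z^k),\qquad -L^*v^k\in\partial f(x^{k+1}).
\end{equation}
The sequences $w^k,y^k,v^k$ are those of the inertial Douglas--Rachford method for $\partial(f^*\circ(-L^*))$ and $\partial g^*$. We need only the following part of its convergence theory.

\begin{theorem}[{\cite{bch}, see \cite[Theorem 1 and Remark 2]{bc}}]\label{known}
Suppose that $-L^*y\in\partial f(x)$ and $y\in\partial g(Lx)$ for some $(x,y)$. Then $(w^k)$ is bounded and $\sum_k\|w^{k+1}-w^k\|^2<+\infty$.
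\end{theorem}

It follows that all the sequences in Algorithm \ref{alg} are bounded and that $\sum_k\|r^k\|^2<+\infty$.

\section{Inertial ADMM for linear inequalities}\label{main}

\begin{problem}\label{pb}
Let $m\in L^\infty((0,1)^2)$ and $(Mx)(s)=\int_0^1m(s,s')x(s')\,ds'$. In \eqref{prim} take
\[
\cH=E,\quad\cG=E^2,\quad Lx=(x,Mx),\quad f=0,\quad g=\delta_K,\quad K=\{z\in\cG:z\ge0\}.
\]
The primal problem and its Fenchel dual are
\begin{align*}
(P)\quad&\text{find }x\ge0\text{ with }Mx\ge0,\\
(D)\quad&\text{find }y=(y_1,y_2)\le0\text{ with }y_1+M^*y_2=0 .
\end{align*}
We put $V=\ran L$, a closed subspace with $V^\perp=\ker L^*$.
\end{problem}

Theorem \ref{known} applies with $(x,y)=(0,0)$. Our hypothesis on the kernel is:
\begin{itemize}
\item[$(H_m)$] $m$ is Lipschitz continuous on each of the triangles $\{s'<s\}$ and $\{s'>s\}$, and there are $c_0,s_0\in(0,1)$ such that $\operatorname{sign}(s-s')\,m(s,s')\ge c_0$ whenever $s\neq s'$ and $\min\{s,s'\}\le s_0$.
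\end{itemize}
Among the kernels that are Lipschitz on both triangles, this condition is open for the uniform norm.

\begin{remark}\label{ex}
For $\theta\in\R$ let $m_\theta(s,s')=\mathbf 1_{\{s'<s\}}-\theta$. Then $u=Mx$ is the function with $u'=x$ and $(1-\theta)u(0)+\theta u(1)=0$. Thus $Lx=(u',u)$, and $(P)$ reads
\begin{equation}\label{odetheta}
u\ge0,\qquad u'\ge0,\qquad(1-\theta)u(0)+\theta u(1)=0 .
\end{equation}
Hypothesis $(H_m)$ holds for $0<\theta<1$, and $\theta=1/2$ gives \eqref{ode}. It still holds if $u'$ is replaced by $u'+au$ with $a\in L^\infty(0,1)$, since the kernel is then $\exp(\int_s^{s'}a)\,m_{\tilde\theta}(s,s')$ for some $\tilde\theta\in(0,1)$.
\end{remark}

\begin{theorem}\label{thm}
In Problem \ref{pb} assume $(H_m)$. Then $0$ is the only solution of $(P)$ and of $(D)$, and there is a residual set $\cW\subseteq\cG$, depending only on $m$, with the following property. Run Algorithm \ref{alg} with any $\gamma>0$ and any admissible parameters, and suppose that
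\begin{itemize}
\item[(a)] $w^1\neq0$ and $\lambda_j\ge1$ for at least one $j$, or
\item[(b)] $w^1\in\cW$.
\end{itemize}
Then the following statements hold:
\begin{itemize}
\item[(i)] $(x^k)$, $(z^k)$, $(y^k)$ converge weakly to $0$, and $\sum_k\|Lx^{k+1}-z^k\|^2<+\infty$;
\item[(ii)] $\displaystyle\liminf_{k\to\infty}\sqrt k\int_0^{1/k}z_1^k>0$ and $\displaystyle\liminf_{k\to\infty}\sqrt k\int_0^{1/k}|y_2^k|>0$;
\item[(iii)] for some $c>0$ and all large $k$, the norms $\|x^k\|$, $\|z^k\|$, $\|y^k\|$ are at least $c$, and $\|z^k\|_\infty$, $\|y^k\|_\infty$ are at least $c\sqrt k$;
\item[(iv)] the norms of the arithmetic means of $(x^k)$, $(z^k)$, $(y^k)$ have positive lower limits.
\end{itemize}
\end{theorem}

The proof starts with a change of variables, valid for every bounded kernel. Define operators on $\cG$ by
\[
Sq=(M^*q_2,-Mq_1),\qquad \Pi w=(\Pi_1w,\Pi_2w)=(w_1+M^*w_2,\;Mw_1-w_2).
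\]
Then $S^*=-S$. The operator $\Pi$ is self-adjoint with $\Pi^2\ge\id$, hence invertible. Moreover, $\Pi_1$ vanishes on $V^\perp$ and $\Pi_2$ vanishes on $V$. In Algorithm \ref{alg} we have $\gamma z^k=\hat w^k_+$ and $y^k=-\hat w^k_-$. We define $q^k,\eta^k\in K$ by
\begin{equation}\label{qeta}
\gamma z^k=(q_1^k,\eta_2^k),\qquad y^k=-(\eta_1^k,q_2^k),
\end{equation}
so that $q_i^k\eta_i^k=0$ for $i=1,2$. We also set $p^k=\Pi w^k$, $\hat p^k=\Pi\hat w^k$ and $\rho^k=-\Pi r^k$. Now $v^k\in V^\perp$ and
\begin{equation}\label{two}
r^k=y^k-v^k=\gamma z^k-\gamma Lx^{k+1},\qquad\hat w^k-r^k=\gamma z^k+v^k=y^k+\gamma Lx^{k+1}.
\end{equation}
Hence $\Pi r^k=(\Pi_1y^k,\gamma\Pi_2z^k)$ and $\Pi(\hat w^k-r^k)=(\gamma\Pi_1z^k,\Pi_2y^k)$. Together with \eqref{rel}, this gives
\begin{equation}\label{id}
p^{k+1}=\hat p^k+\lambda_k\rho^k,\qquad\rho^k=\eta^k+Sq^k,\qquad\hat p^k+\rho^k=q^k+S\eta^k .
\end{equation}
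Since $p^0=p^1$, the first relation yields
\begin{equation}\label{incr}
p^{k+1}-p^k=\sum_{j=1}^kc_{kj}\rho^j,\qquad c_{kj}=\lambda_j\alpha_{j+1}\cdots\alpha_k\in[0,2\alpha^{k-j}],\qquad c_{kk}=\lambda_k .
\end{equation}

Under $(H_m)$, splitting the integrals that define $Sq$ at $s'=s$ gives
\begin{equation}\label{edge}
(Sq)_i(s)\ge c_0\|q_{3-i}\|_1-C\sqrt s\,\|q\|\qquad\text{for }q\in K,\ \text{a.e. }s\le s_0,\ i=1,2 .
\end{equation}
In particular,
\begin{equation}\label{triv}
q\in K\ \text{ and }\ (Sq)_i\le0\quad\Longrightarrow\quad q_{3-i}=0 .
\end{equation}

The next two lemmas construct the curve with which the iterates will be paired.

\begin{lemma}\label{profile}
For every $\theta\in(0,1)$ there are concave $C^2$ functions $\varphi,\psi$ on $[0,+\infty)$ which vanish at $0$, have positive slope there, are eventually negative, and satisfy
\[
\varphi''=-\psi_+,\qquad\psi''=-\varphi_+,\qquad\varphi'(0)=(1-\theta)\int_0^\infty\psi_+,\qquad\psi'(0)=\theta\int_0^\infty\varphi_+ .
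\]
For $\theta=1/2$ one can take $\varphi=\psi$ equal to $\sin\xi$ on $[0,\pi]$ and to $\pi-\xi$ afterwards.
\end{lemma}

\begin{proof}
For $\kappa>0$ solve the two differential equations with $\varphi(0)=\psi(0)=0$, $\varphi'(0)=1$, $\psi'(0)=\kappa$. The solutions are global and concave, and they depend continuously on $\kappa$. The set $U$ of those $\kappa$ for which both take a negative value is open and contains $1$. By concavity each function stays negative once it is negative. Hence $I_\varphi=\int\varphi_+$ and $I_\psi=\int\psi_+$ are finite, positive and continuous on $U$.

The quantity $\varphi'\psi'+\frac12(\varphi_+^2+\psi_+^2)$ has zero derivative. Comparing its values at $0$ and at infinity gives $\kappa=(1-I_\psi)(\kappa-I_\varphi)$, that is,
\[
\frac1{I_\psi}+\frac\kappa{I_\varphi}=1 .
\]
So each $\kappa\in U$ proves the lemma for $\theta(\kappa)=\kappa/I_\varphi$, and $\theta(1)=1/2$.

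Let $[1,\kappa_*)$ be the maximal interval of this form in $U$, and let $\kappa\uparrow\kappa_*$. If $\kappa_*=+\infty$, then $\varphi(\xi)\le\xi$ implies $\psi(\xi)\ge\kappa\xi-\xi^3/6$, so $I_\psi\to+\infty$. If $\kappa_*<+\infty$, then for $\kappa=\kappa_*$ one of the two functions is nonnegative and concave, hence nondecreasing, and has infinite integral. By Fatou's lemma $I_\varphi\to+\infty$ or $I_\psi\to+\infty$. In all cases $\theta(\kappa)$ tends to $0$ or to $1$, so its range contains $(0,\frac12]$ or $[\frac12,1)$. Interchanging $\varphi$ and $\psi$ replaces $\theta$ by $1-\theta$ and gives the remaining values.
\end{proof}

\begin{lemma}\label{curve}
Under $(H_m)$ there are $T>0$ and a locally Lipschitz curve $X:[T,+\infty)\to K$ such that:
\begin{itemize}
\item[(i)] $X(t)$ vanishes outside $[0,C/t]$ and $\|X(t)\|_\infty\le C\sqrt t$; the numbers $\|X(t)\|$, $\sqrt t\|X_1(t)\|_1$ and $\sqrt t\|X_2(t)\|_1$ are positive and independent of $t$;
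\item[(ii)] $\|\dot X(t)\|\le Ct^{-1}$ and $\|\dot X(t)\|_1\le Ct^{-3/2}$;
\item[(iii)] $\|(\dot X(t)-SX(t))_-\|\le Ct^{-2}$.
\end{itemize}
The set
\[
\cP=\Big\{p\in\cG:\limsup_{\tau\to\infty}\sqrt\tau\,\ip p{X(\tau)}>0\Big\}
\]
is residual, and it contains every $p$ such that $p\ge Sh$ for some $h\in K\setminus\{0\}$.
\end{lemma}

\begin{proof}
The limits of $m$ at $(0,0)$ from the two triangles can be written as $\beta(1-\theta)$ and $-\beta\theta$, with $\beta>0$ and $\theta\in(0,1)$. Then $|m-\beta m_\theta|\le C(s+s')$. With $\varphi,\psi$ from Lemma \ref{profile} set
\[
X(t)(s)=\frac1{\sqrt s}\big(\varphi_+(\xi),\psi_+(\xi)\big),\qquad\xi=2\sqrt{\beta ts}.
\]
The support is an interval $[0,s_t]$ with $ts_t$ constant, and we choose $T$ so that $s_T\le s_0$. Statement (i) follows from $\varphi(\xi),\psi(\xi)\le C\xi$ and the substitution $s\mapsto\xi$. Differentiation in $t$, justified in $\cG$ by dominated convergence, gives
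\[
\dot X(t)(s)=\sqrt{\beta/t}\,\big(\varphi'(\xi)\mathbf 1_{\{\varphi(\xi)>0\}},\ \psi'(\xi)\mathbf 1_{\{\psi(\xi)>0\}}\big),
\]
which proves (ii).

Let $S^0$ be the operator $S$ associated with the kernel $\beta m_\theta$. Since $\int_0^sX_2=(\beta t)^{-1/2}\int_0^\xi\psi_+$, and similarly for $X_1$,
\begin{align*}
(S^0X)_1(s)&=\beta\Big((1-\theta)\int_0^1X_2-\int_0^sX_2\Big)=\sqrt{\beta/t}\,\varphi'(\xi),\\
(S^0X)_2(s)&=\beta\Big(\theta\int_0^1X_1-\int_0^sX_1\Big)=\sqrt{\beta/t}\,\psi'(\xi).
\end{align*}
Each of $\varphi,\psi$ decreases where it is negative, so $\dot X\ge S^0X$. On $[0,s_t]$ we have $|SX-S^0X|\le Cs_t\|X\|_1\le Ct^{-3/2}$. On $(s_t,1)$ we have $\dot X=0$, and $SX\le0$ by the sign condition in $(H_m)$. This proves (iii).

The complement of $\cP$ is covered by the closed sets
\[
F_n=\{p:\sqrt\tau\ip p{X(\tau)}\le n\ \ \forall\tau\ge T\},\qquad n\ge1.
\]
If $F_n$ contained a closed ball with centre $p$ and radius $\varepsilon>0$, we would have $\ip p{X(\tau)}+\varepsilon\|X(\tau)\|\le n/\sqrt\tau$ for all $\tau\ge T$. This is impossible, because $X(\tau)\rightharpoonup0$ and $\|X(\tau)\|$ is a positive constant. So $\cP$ is residual. Finally, if $p\ge Sh$ with $h\in K$, then (i) and \eqref{edge} give $\liminf_\tau\sqrt\tau\ip p{X(\tau)}\ge c\|h\|_1$.
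\end{proof}

The main estimate uses only a few properties of the algorithm. We list them, since the estimate will be applied to other schemes as well.

\begin{proposition}\label{conc}
Assume $(H_m)$ and let the parameters be admissible. Let $(p^k)$, $(q^k)$, $(\rho^k)$ be bounded sequences in $\cG$ with $p^0=p^1$, and put $\hat p^k=p^k+\alpha_k(p^k-p^{k-1})$. Suppose that
\begin{itemize}
\item[(A1)] $p^{k+1}=\hat p^k+\lambda_k\rho^k$ and $\sum_k\|p^{k+1}-p^k\|^2<+\infty$;
\item[(A2)] $q^k\ge0$ and $\rho^k\ge Sq^k$;
\item[(A3)] $\hat p^k-q^k=e^k+d^k$, where $\sum_k\|e^k\|^2<+\infty$, $d^k\in L^\infty$ and $\|d^k\|_\infty\to0$.
\end{itemize}
If $p^n\in\cP$ for some $n\ge1$, then $\liminf_{k\to\infty}\sqrt k\int_0^{1/k}q_i^k>0$ for $i=1,2$.
\end{proposition}

\begin{proof}
\emph{Step 1: a differential inequality.} By (A1), formula \eqref{incr} holds. Let
\[
\Delta_k=\sum_{j\le k}c_{kj}\in\Big[\lambda,\frac2{1-\alpha}\Big],\qquad t_n=0,\qquad t_{k+1}=t_k+\Delta_k\quad(k\ge n).
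\]
Let $p(t)$, $t\ge0$, be the piecewise affine function with $p(t_k)=p^k$. For $t\in[t_k,t_{k+1})$ define
\[
q(t)=\sum_{j\le k}\frac{c_{kj}}{\Delta_k}q^j,\qquad d(t)=\sum_{j\le k}\frac{c_{kj}}{\Delta_k}d^j,\qquad e(t)=\sum_{j\le k}\frac{c_{kj}}{\Delta_k}\big(p(t)-\hat p^j+e^j\big).
\]
Then $q$ is bounded in $\cG$, and by \eqref{incr}, (A2) and (A3),
\begin{equation}\label{cont}
q\ge0,\qquad\dot p\ge Sq,\qquad p=q+e+d .
\end{equation}
The function $\|d(t)\|_\infty$ is bounded and tends to $0$. With $a_l=\|p^l-p^{l-1}\|$ we have $\|p(t)-\hat p^j\|\le\sum_{l=j}^{k+1}a_l$, and therefore
\[
\|e(t)\|\le C\Big(a_{k+1}+\sum_{l\le k}\alpha^{k-l}(a_l+\|e^l\|)\Big)\qquad\text{for }t\in[t_k,t_{k+1}).
\]
Young's convolution inequality shows that $\int_0^\infty\|e\|^2<+\infty$. In particular,
\begin{equation}\label{small}
\int_0^t\|p-q\|=o(t)\qquad\text{as }t\to\infty .
\end{equation}

\emph{Step 2: pairing with $X$.} Let $\tau\ge T$, and evaluate $X$ and $\dot X$ at $\tau+t$. Using $X\ge0$, $S^*=-S$, \eqref{cont} and Lemma \ref{curve}, we get for almost every $t$
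\begin{align*}
\frac d{dt}\ip{p(t)}{X(\tau+t)}&\ge\ip{Sq}X+\ip p{\dot X}=\ip q{\dot X-SX}+\ip{e+d}{\dot X}\\
&\ge-C\Big(\frac1{(\tau+t)^2}+\frac{\|e(t)\|}{\tau+t}+\frac{\|d(t)\|_\infty}{(\tau+t)^{3/2}}\Big),
\end{align*}
where $C$ does not depend on $\tau$. Let $I(\tau)$ be the integral of the last bracket over $t\ge0$. For every $R>0$ the Cauchy--Schwarz inequality gives
\[
\sqrt\tau\,I(\tau)\le\frac1{\sqrt\tau}\Big(1+\int_0^R\|e\|\Big)+\frac1\tau\int_0^R\|d\|_\infty+\Big(\int_R^\infty\|e\|^2\Big)^{1/2}+2\sup_{t\ge R}\|d(t)\|_\infty .
\]
Letting $\tau\to\infty$ and then $R\to\infty$, we obtain $\sqrt\tau I(\tau)\to0$. Since $p(0)\in\cP$, we can fix $\tau$ such that $\ip{p(0)}{X(\tau)}>CI(\tau)$. Then for all $t\ge0$
\[
c\le\ip{p(t)}{X(\tau+t)}\le C\sqrt{\tau+t}\,\|q(t)\|_1+C\|p(t)-q(t)\| .
\]
Put $Q_i(t)=\int_0^t\|q_i\|_1$. Integrating and using \eqref{small}, we find $c_1>0$ such that
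\begin{equation}\label{mass}
Q_1(t)+Q_2(t)\ge c_1\sqrt t\qquad\text{for all large }t .
\end{equation}

\emph{Step 3: both components concentrate.} By \eqref{cont} and \eqref{edge},
\[
p_i(t)(s)\ge p_i(0)(s)+c_0Q_{3-i}(t)-Ct\sqrt s\qquad\text{for a.e. }s\le s_0 .
\]
Fix $\varepsilon>0$ and integrate over $(0,\varepsilon/t)$. Since $p_i(0)\in L^2$, its integral is $o(t^{-1/2})$. Hence, with $C$ independent of $\varepsilon$,
\begin{equation}\label{star}
\sqrt t\int_0^{\varepsilon/t}p_i(t)\ge\varepsilon\Big(c_0\frac{Q_{3-i}(t)}{\sqrt t}-C\sqrt\varepsilon\Big)-o(1)\qquad\text{as }t\to\infty .
\end{equation}
Take $\varepsilon$ with $C\sqrt\varepsilon\le c_0c_1/8$. For large $t$, \eqref{mass} provides an index $i$ with $Q_{3-i}(t)\ge c_1\sqrt t/2$. Then $Q_{3-i}(t')\ge c_1\sqrt{t'}/4$ for $t'\in[t,2t]$, and for these $t'$ inequality \eqref{star} yields
\[
\|q_i(t')\|_1\ge\int_0^{\varepsilon/t'}p_i(t')-\sqrt{\varepsilon/t'}\,\|p(t')-q(t')\|\ge\frac{c-C\|p(t')-q(t')\|}{\sqrt t}.
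\]
Integration over $[t,2t]$ and \eqref{small} give $Q_i(2t)\ge c\sqrt t$. Consequently $\liminf_tQ_i(t)/\sqrt t>0$ for both values of $i$.

Now apply \eqref{star} again, at $t=t_k$ and with a sufficiently small $\varepsilon\le\lambda/2$. For large $k$ we have $\lambda k/2\le t_k\le Ck$, so $\varepsilon/t_k\le1/k$. Since $q^k\ge0$ and $\|p^k-q^k\|\to0$,
\[
\int_0^{1/k}q_i^k\ge\int_0^{\varepsilon/t_k}p_i^k-o(k^{-1/2})\ge ck^{-1/2}\qquad\text{for large }k,\ i=1,2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm}]
Apply \eqref{triv} to $q=(x,0)$ and to $q=(0,-y_2)$. This shows that $(P)$ and $(D)$ have only the zero solution, that is,
\begin{equation}\label{unique}
K\cap V=K\cap V^\perp=\{0\}.
\end{equation}
By Theorem \ref{known} the sequences are bounded and $\sum_k\|r^k\|^2<+\infty$. By \eqref{two}, the weak cluster points of $(z^k)$ lie in $K\cap V$ and those of $(-y^k)$ lie in $K\cap V^\perp$. This proves (i).

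As $\eta^k\ge0$ and $\eta^k\rightharpoonup0$, we have $\|S\eta^k\|_\infty\le C\|\eta^k\|_1\to0$. Hence \eqref{id} gives (A1)--(A3) with $e^k=-\rho^k$ and $d^k=S\eta^k$. By Proposition \ref{conc}, statement (ii) holds as soon as some $p^n$ belongs to $\cP$. We define $\cW=\Pi^{-1}(\cP)$, which is residual. In case (b) we then have $p^1\in\cP$.

Assume (a). We first show that
\begin{equation}\label{nonzero}
w^{k+1}=0\iff\hat w^k=0 .
\end{equation}
If $\hat w^k=0$, then $r^k=0$ and $w^{k+1}=0$. Conversely, let $w^{k+1}=0$, so that $\hat w^k=\lambda_kr^k$. By \eqref{two},
\[
\ip{r^k}{\hat w^k-r^k}=\gamma\ip{y^k-v^k}{z^k}+\gamma\ip{z^k-Lx^{k+1}}{v^k}=0 .
\]
If $\lambda_k\ne1$, this forces $r^k=0$ and $\hat w^k=0$. If $\lambda_k=1$, then $q^k+S\eta^k=0$ by \eqref{id}. So $S\eta^k\le0$, and \eqref{triv} gives $\eta^k=0$. Then $q^k=0$ and $\hat w^k=0$.

Next, $\hat w^k\ne0$ for infinitely many $k$. Otherwise, by \eqref{nonzero}, there would be a last index $n\ge1$ with $w^n\ne0$. From $w^{n+2}=0$ we get $0=\hat w^{n+1}=-\alpha_{n+1}w^n$, hence $\alpha_n\le\alpha_{n+1}=0$. But then $\hat w^n=w^n\ne0$ and $w^{n+1}\ne0$, a contradiction.

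Consider the convex cone $\mathcal C=\{p:p\ge Sh\text{ for some }h\in K\}$. It contains every $\rho^k$ and, by \eqref{incr}, every increment $p^{k+1}-p^k$. Whenever $\lambda_k\ge1$, \eqref{id} gives
\begin{equation}\label{over}
p^{k+1}=q^k+S\eta^k+(\lambda_k-1)\rho^k\ge S\big(\eta^k+(\lambda_k-1)q^k\big).
\end{equation}
Thus $p^{j+1}\in\mathcal C$, and $p^k,\hat p^k\in\mathcal C$ for all $k>j$. Choose $k>j$ with $\hat w^k\ne0$, so that $q^k\neq0$ or $\eta^k\ne0$.
\begin{itemize}
\item If $q^k\ne0$, use $p^{k+1}\ge\hat p^k+\lambda_kSq^k$.
\item If $\eta^k\ne0$ and $\lambda_k\ge1$, use \eqref{over}.
\item If $\eta^k\ne0$ and $\lambda_k<1$, use $p^{k+1}=(1-\lambda_k)\hat p^k+\lambda_k(q^k+S\eta^k)$.
\end{itemize}
In each case $p^{k+1}\ge Sh$ for some $h\in K\setminus\{0\}$. By Lemma \ref{curve}, $p^{k+1}\in\cP$, and (ii) follows.

Statement (iii) follows from (ii), H\"older's inequality and $\|x^{k+1}-z_1^k\|\to0$. For (iv), note that $z_1^k\ge0$. Keeping only the indices $N/2\le k\le N$, we obtain from (ii)
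\[
\sqrt{\frac2N}\;\Big\|\frac1N\sum_{k=1}^Nz_1^k\Big\|\ge\frac1N\sum_{k=1}^N\int_0^{2/N}z_1^k\ge\frac c{\sqrt N}\qquad\text{for large }N .
\]
The same argument applies to $-y_2^k$. The means of $(x^{k+1})$ and of $(z_1^k)$ differ by a sequence that tends to zero in norm.
\end{proof}

\begin{remark}
When $\lambda_k<1$ for all $k$, we do not know whether every nonzero starting point fails. Membership in $\cW$ is easy to check for smooth data, however. If $p=\Pi w$ is continuous at $0$, then
\[
\sqrt{\beta\tau}\,\ip p{X(\tau)}\to p_1(0)\int_0^\infty\varphi_++p_2(0)\int_0^\infty\psi_+ .
\]
For \eqref{ode} the constant function $w=(1,0)$ gives $p=(1,s-\frac12)$, so it belongs to $\cW$.
\end{remark}

\begin{remark}
The Attouch--Br\'ezis condition assumed in \cite[Theorem 9]{bc} does not restore norm convergence. Let $B$ be the closed unit ball of $\cG$ and replace $g$ by the Lipschitz continuous and coercive function $\tilde g=\operatorname{dist}(\cdot,K\cap B)$. All standing hypotheses of that theorem then hold. Since $\partial\tilde g(z)=N_{K\cap B}(z)\cap B$ for $z\in K\cap B$, the only primal-dual solution is still $0$, and the steps of the algorithm for $g$ and for $\tilde g$ coincide whenever $\|\hat w^k\|\le\min\{1,\gamma\}$. The iteration for $g$ is positively homogeneous and has bounded orbits. Hence (i)--(iv) hold for $\tilde g$ at all sufficiently small positive multiples of a starting point satisfying (a) or (b).

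For the classical ADMM with $\tilde g$, again $(z^k,y^k)$ converges in norm only if $w^1=0$. Indeed, the limit must be $0$, so the orbit is eventually an orbit for $g$, and by Theorem \ref{thm} it vanishes eventually. But $w^{k+1}=0$ means $y^k\in V$ and $z^k\in V^\perp$, so $\tilde g(z^k)+\tilde g^*(y^k)=\ip{y^k}{z^k}=0$. Both terms are nonnegative, whence $z^k\in K$ and $y^k\in-K$. Now \eqref{unique} gives $w^k=0$, and by induction $w^1=0$.
\end{remark}

\begin{remark}
Proposition \ref{conc}, with the kernel $\gamma m$ and with $\alpha_k\equiv0$, $\lambda_k\equiv1$, applies to other methods too.

The proximal point algorithm $w^{k+1}=(\id+\gamma(N_K-S))^{-1}w^k$ satisfies (A1)--(A3) with $p^k=w^k$, $q^k=w^{k+1}$ and $d^k=0$. Here $w^{k+1}=0$ if and only if $w^k\le0$. If $w^2\ne0$, then $w^3\ne0$ and $p^3\ge\gamma Sw^3$. So this algorithm either reaches the unique zero of $N_K-S$ in one step or does not converge in norm.

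For $\gamma\|M\|<1$, the primal-dual method of \cite{cp} reads
\[
a^{k+1}=(a^k+\gamma M^*b^k)_+,\qquad b^{k+1}=\big(b^k-\gamma M(2a^{k+1}-a^k)\big)_+ .
\]
It is a proximal point algorithm in an equivalent norm (see \cite{condat}), so it converges weakly to $0$ and has square summable increments. It satisfies (A1)--(A3) with $q^k=(a^{k+1},b^{k+1})$, $d^k=\gamma(M^*b^k,Ma^k)$ and $p^k=(a^k,b^k)+d^k$. Thus it fails to converge in norm from a residual set of starting points.
\end{remark}

We now show that the sign change of the kernel is essential. The following result is in the spirit of the order-theoretic conditions of \cite{bb,bst}.

\begin{theorem}\label{pos}
In Problem \ref{pb} suppose that $m\ge0$ and $M1>0$ almost everywhere, or that $m\le0$ and $M^*1<0$ almost everywhere. Then $(x^k)$, $(z^k)$ and $(y^k)$ converge in norm for every starting point, every $\gamma>0$ and all admissible parameters.
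\end{theorem}

\begin{proof}
We begin with a scalar estimate, based on the Lyapunov function of \cite{aa,mfp}. Let real numbers satisfy $\pi_0=\pi_1$ and
\[
\pi_{k+1}=(1-\vartheta_k\lambda_k)\big(\pi_k+\alpha_k(\pi_k-\pi_{k-1})\big)+\varepsilon_k,\qquad\vartheta_k\in[0,1].
\]
We claim that, with $C$ depending only on the constants in \eqref{adm},
\begin{equation}\label{scalar}
\sup_k|\pi_k|\le C\Big(|\pi_1|+\sum_k|\varepsilon_k|\Big).
\end{equation}
Put $\nu=2/\bar\lambda-1=\omega(\delta+\alpha)/(\delta-\alpha\omega)$. The identity
\[
(\omega-\alpha\delta)(\delta-\alpha\omega)=\omega\delta(1-\alpha)^2-\alpha(\omega-\delta)^2
\]
shows that $\nu(1-\alpha)^2\ge\omega-\alpha\delta>\alpha(1+\alpha)$. For $a\in[0,\alpha]$ define
\[
|(u,u^-)|_a^2=u^2-a(u^-)^2+\nu(1-a)(u-u^-)^2 .
\]
This quadratic form has determinant $\nu(1-a)^2-a>0$. So the $|\cdot|_a$ are uniformly equivalent norms, and they are nonincreasing in $a$. Let $\hat u=u+a(u-u^-)$ and $u^+=(1-\mu)\hat u$ with $0\le\mu\le\bar\lambda$. Then
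\begin{gather*}
(u^+)^2+\nu(u^+-\hat u)^2\le\hat u^2=(1+a)u^2-a(u^-)^2+a(1+a)(u-u^-)^2,\\
(u^+-\hat u)^2\ge(1-a)(u^+-u)^2-a(1-a)(u-u^-)^2 .
\end{gather*}
As $a(1+a)\le\nu(1-a)^2$, these imply $|(u^+,u)|_a\le|(u,u^-)|_a$. Hence
\[
|(\pi_{k+1},\pi_k)|_{\alpha_{k+1}}\le|(\pi_k,\pi_{k-1})|_{\alpha_k}+C|\varepsilon_k|,
\]
which proves \eqref{scalar}.

The relations \eqref{id} are invariant under exchanging the two components and replacing $M$ by $-M^*$. It therefore suffices to prove norm convergence of $(q^k)$ and $(\eta^k)$ in the case $m\ge0$. Then $\rho_1^k=\eta_1^k+M^*q_2^k\ge0$, and \eqref{incr} gives $p_1^{k+1}-p_1^k\ge\lambda\rho_1^k$. By monotone convergence, the bounded sequence $(p_1^k)$ and the series $\sum_k\rho_1^k$ converge in $E$. Thus $\eta_1^k\to0$ in $E$ and $h=\sum_kM\eta_1^k\in E$. Also $\sum_k\ip{q_2^k}{M1}<+\infty$, so $q_2^k\to0$ almost everywhere.

By \eqref{id},
\[
\rho_2^k\,\big(\hat p_2^k+M\eta_1^k+\rho_2^k\big)=(\eta_2^k-Mq_1^k)\,q_2^k\le0 .
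\]
Hence, at almost every point, $\rho_2^k=-\vartheta_k(\hat p_2^k+M\eta_1^k)$ with $\vartheta_k\in[0,1]$. Applying \eqref{scalar} pointwise gives $|p_2^k|\le C(|p_2^1|+h)$. So $q_2^k=(1-\vartheta_k)(\hat p_2^k+M\eta_1^k)$ is dominated by a function in $E$, and $q_2^k\to0$ in $E$. Finally, $\rho^k\to0$ and
\[
(\id+M^*M)q_1^k=\hat p_1^k+\rho_1^k-M^*\rho_2^k,\qquad\eta_2^k=\rho_2^k+Mq_1^k ,
\]
so $(q_1^k)$ and $(\eta_2^k)$ converge in norm as well.
\end{proof}

For the kernel $m_\theta$ we have $M1=s-\theta$ and $M^*1=1-s-\theta$. Theorems \ref{thm} and \ref{pos} thus give an exact criterion.

\begin{corollary}
Apply Algorithm \ref{alg} to \eqref{odetheta} as in Remark \ref{ex}, with any $\gamma>0$ and any admissible parameters. It converges in norm from every starting point if and only if $\theta\notin(0,1)$. If $\theta\in(0,1)$ and some $\lambda_j\ge1$, it converges in norm only for $w^1=0$.
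\end{corollary}

\section{The case of a finite sum of convex functions}\label{sum}

Bo\c t and Csetnek also derive two product space schemes, which evaluate the terms of a finite sum separately \cite[Algorithms 14 and 17]{bc}. Both fail to converge in norm, already for two terms.

\begin{problem}\label{pbsum}
With $V$ and $K$ as in Problem \ref{pb}, minimize $\delta_V+\delta_K$ over $\cG=E^2$.
\end{problem}

Let $D$ be the diagonal of $\cG^2$. The two schemes are Algorithm \ref{alg} on $\cG^2$ with $L=\id$ and
\[
\text{(I)}\quad f=\delta_D,\ g=\delta_{V\times K},\qquad\qquad\text{(II)}\quad f=\delta_{V\times K},\ g=\delta_D .
\]

\begin{theorem}
In Problem \ref{pbsum} assume $(H_m)$. For each of the schemes (I) and (II) there is a residual set of starting points $w^1\in\cG^2$ for which the following hold, for every $\gamma>0$ and all admissible parameters:
\begin{itemize}
\item[(i)] $(x^k)$, $(z^k)$ and $(y^k)$ converge weakly to $0$;
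\item[(ii)] the norms of these sequences, and of their arithmetic means, have positive lower limits.
\end{itemize}
\end{theorem}

\begin{proof}
Consider (I). We write elements of $\cG^2$ as $w=(w_V,w_K)$ and omit the index $k$. By \eqref{rel} we have $z_V\in V$, $y_V\in V^\perp$, $z_K\in K$, $y_K\in-K$, $x\in D$ and $v\in D^\perp$. Hence
\begin{equation}\label{prod}
r_V+r_K=y_V+y_K,\qquad r_K-r_V=\gamma(z_K-z_V),
\end{equation}
and consequently
\[
\hat w_V+\hat w_K=2\gamma z_K+2r_V,\qquad\hat w_K-\hat w_V=2y_K-2r_V .
\]
Theorem \ref{known}, \eqref{prod} and \eqref{unique} give (i) as before. Define $q,\eta$ from $z_K,y_K$ by \eqref{qeta}, and let
\[
\widetilde\Pi w=\tfrac12\big(\Pi_1(w_V+w_K),\;\Pi_2(w_K-w_V)\big).
\]
The identities above yield
\[
-\widetilde\Pi r=\tfrac12(\eta+Sq),\qquad\widetilde\Pi\hat w=q+S\eta+(\Pi_1r_V,-\Pi_2r_V).
\]
So $p^k=\widetilde\Pi w^k$ satisfies (A1)--(A3) for the kernel $m/2$, with $d^k=S\eta^k$. Let $\cP$ be the set of Lemma \ref{curve} for that kernel. The operator $\widetilde\Pi$ is surjective, because $\widetilde\Pi(0,w_K)=\frac12\Pi w_K$. It is therefore open, and $\widetilde\Pi^{-1}(\cP)$ is residual. For $w^1$ in this set Proposition \ref{conc} applies, and (ii) follows as at the end of the proof of Theorem \ref{thm}.

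Scheme (II) is conjugate to (I) under the reflection $\Sigma$ in $D$, an instance of the symmetry studied in \cite{bm}. Indeed, in (II) we have $z\in D$, $y\in D^\perp$ and $-v\in N_{V\times K}(x)$, so that
\[
\Sigma\hat w=\gamma z-y=\gamma x-v .
\]
At the point $\Sigma\hat w$, scheme (I) therefore computes $z'=x$ and $y'=-v$. By \eqref{prod}, its residual is $r'=P_Dy'+\gamma P_{D^\perp}z'=\Sigma r$, where $P_D$ and $P_{D^\perp}$ are the orthogonal projections. Thus $(\Sigma w^k)$ is an orbit of (I). Since $r^k\to0$, statements (i) and (ii) carry over.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{aa} F. Alvarez, H. Attouch, An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping, \emph{Set-Valued Anal.} 9 (2001), 3--11.
\bibitem{bb} H.H. Bauschke, J.M. Borwein, On the convergence of von Neumann's alternating projection algorithm for two sets, \emph{Set-Valued Anal.} 1 (1993), 185--212.
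\bibitem{bm} H.H. Bauschke, W.M. Moursi, On the order of the operators in the Douglas--Rachford algorithm, \emph{Optim. Lett.} 10 (2016), 447--455.
\bibitem{bt1} H.H. Bauschke, T.T. Tung, Ces\`aro means of firmly nonexpansive iterates need not converge strongly, \emph{J. Fixed Point Theory Appl.}, to appear.
\bibitem{bt2} H.H. Bauschke, T.T. Tung, A family of alternating projection examples whose Ces\`aro means fail to converge strongly, arXiv:2611.14829 (2026).
\bibitem{bst} J.M. Borwein, B. Sims, M.K. Tam, Norm convergence of realistic projection and reflection methods, \emph{Optimization} 64 (2015), 161--178.
\bibitem{bc} R.I. Bo\c t, E.R. Csetnek, An inertial alternating direction method of multipliers, \emph{Minimax Theory Appl.} 1 (2016), 29--49. Numbering refers to the arXiv version of April 2014.
\bibitem{bch} R.I. Bo\c t, E.R. Csetnek, C. Hendrich, Inertial Douglas--Rachford splitting for monotone inclusion problems, \emph{Appl. Math. Comput.} 256 (2015), 472--487.
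\bibitem{buic} M.N. B\`ui, P.L. Combettes, The Douglas--Rachford algorithm converges only weakly, \emph{SIAM J. Control Optim.} 58 (2020), 1118--1120.
\bibitem{blw} M.N. B\`ui, H. Luo, X. Wang, The Douglas--Rachford algorithm for normal cones converges only weakly, arXiv:2610.26147 (2026).
\bibitem{cp} A. Chambolle, T. Pock, A first-order primal-dual algorithm for convex problems with applications to imaging, \emph{J. Math. Imaging Vision} 40 (2011), 120--145.
\bibitem{condat} L. Condat, A primal-dual splitting method for convex optimization involving Lipschitzian, proximable and linear composite terms, \emph{J. Optim. Theory Appl.} 158 (2013), 460--479.
\bibitem{gm} D. Gabay, B. Mercier, A dual algorithm for the solution of nonlinear variational problems via finite element approximation, \emph{Comput. Math. Appl.} 2 (1976), 17--40.
\bibitem{glm} R. Glowinski, A. Marrocco, Sur l'approximation, par \'el\'ements finis d'ordre un, et la r\'esolution, par p\'enalisation-dualit\'e, d'une classe de probl\`emes de Dirichlet non lin\'eaires, \emph{RAIRO Anal. Num\'er.} 9 (1975), 41--76.
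\bibitem{guler} O. G\"uler, On the convergence of the proximal point algorithm for convex minimization, \emph{SIAM J. Control Optim.} 29 (1991), 403--419.
\bibitem{hundal} H.S. Hundal, An alternating projection that does not converge in norm, \emph{Nonlinear Anal.} 57 (2004), 35--61.
\bibitem{mfp} J.J. Maul\'en, I. Fierro, J. Peypouquet, Inertial Krasnoselskii--Mann iterations, \emph{Set-Valued Var. Anal.} 32 (2024).
\bibitem{scs} B. O'Donoghue, E. Chu, N. Parikh, S. Boyd, Conic optimization via operator splitting and homogeneous self-dual embedding, \emph{J. Optim. Theory Appl.} 169 (2016), 1042--1068.
\bibitem{patrinos} P. Patrinos, A convex feasibility problem for which Douglas--Rachford converges only weakly, arXiv preprint (2026), cited in \cite{bt2}.
\end{thebibliography}

\end{document}
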